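# Sharp control times between steady states of large amplitude for the generalized Burgers–Huxley equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to steer the generalized Burgers–Huxley equation between two steady states by an unconstrained control acting on $(b,c)\Subset(0,1)$. Patel, Biswas and Bapu proved approximate controllability within each connected component of the set of steady states, in a time that depends on the two states. We show that this dependence can be removed if and only if that set is connected, and that both cases occur. In the connected case we determine the minimal exact control time for all pairs up to a bounded term, and the worst-case error in large time up to a constant factor. For an arbitrary component, we fix one state and let the other grow at one endpoint of the control interval. The minimal time is then a multiple (possibly zero) of the logarithm of the amplitude, up to a bounded term. This holds except for finitely many positions of that endpoint, where the time can grow at least like a power. The constants are given by eigenvalues of stationary solutions that blow up at the edge of the control region.

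*Keywords.* Generalized Burgers–Huxley equation; minimal control time; large solutions; flatness; zero number.

*2020 Mathematics Subject Classification.* 93B05, 93C20, 35K57, 35B44.

## 1. Introduction

The generalized Burgers–Huxley equation (GBHE) is
$$u_t=u_{xx}-\alpha u^\delta u_x+F(u),\qquad F(u)=\beta u(1-u^\delta)(u^\delta-\gamma),$$
with $\alpha,\beta,\gamma>0$ and $\delta\in\mathbb N$. It combines diffusion, nonlinear transport and a reaction that damps large values superlinearly. The damping limits what a localized control can do at a distance. This article measures that limit in terms of time.

Coron and Trélat [4] showed that steady states of a one-dimensional semilinear heat equation in the same connected component can be joined in large time. For the source term $+u^3$, Lü and Wang [12] recently proved that every positive time suffices. Damping, in contrast, forces a waiting time; see Aniţa and Tataru [2] and Coron [3, Remark 3]. Waiting times also arise under constraints on the control [14, 15]. For the Burgers equation, Fernández-Cara and Guerrero [6] obtained optimal estimates of the null control time of small data. We know of no earlier matching upper and lower bounds for the time between steady states of large amplitude under superlinear damping.

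We consider, for $\omega=(b,c)$ with $0<b<c<1$, the system
$$\begin{cases}u_t=u_{xx}-\alpha u^\delta u_x+F(u)+\mathbf 1_\omega f&\text{in }(0,T)\times(0,1),\\ u(t,0)=u(t,1)=0,\qquad u(0,\cdot)=u_0.\end{cases}\tag{1.1}$$
For $u_0\in H_0^1(0,1)$ and $f\in L^2((0,T)\times(0,1))$, it has a unique strong solution [13, Theorem 3.3]. Let $\mathcal S$ be the set of *steady states*, with the $C^2$ topology. These are the functions $u\in C^2([0,1])$ that vanish at $0$ and $1$ and solve
$$u''-\alpha u^\delta u'+F(u)=0\tag{1.2}$$
on $(0,b)\cup(c,1)$.

Patel, Biswas and Bapu [13, Theorem 1.5] proved that, for $u_0,u_1$ in one component of $\mathcal S$ and $T$ large, some control achieves $\|u(T)-u_1\|_{H_0^1}\le C/T$. They point out that the resulting control time depends on $u_0$ and $u_1$. Our first result is that this dependence can be unavoidable, even when the target and the accuracy are fixed.

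**Theorem 1.1.** *Assume that $\mathcal S$ is not connected. Then there are a component $\mathcal C$ of $\mathcal S$, a target $u_1\in\mathcal C$, constants $\hat\delta,C>0$, and states $u_0^n\in\mathcal C$ with $A_n:=|u_0^n(b)|+|u_0^n(c)|\to\infty$, with the following property. If a solution of (1.1) starting from $u_0^n$ satisfies $\|u(T)-u_1\|_{L^2(0,1)}\le\hat\delta$, then*
$$T\ge C^{-1}\log A_n-C.$$

The sharp constants come from singular solutions of (1.2).

**Definition 1.2.** A *large solution* on $(0,b)$ is a solution $\phi$ of (1.2) on $[0,b)$ with $\phi(0)=0$ and $|\phi(x)|\to\infty$ as $x\to b$. Its *eigenvalues* are the numbers $\lambda\in\mathbb C$ for which
$$\mathcal A\psi:=\psi''-\alpha(\phi^\delta\psi)'+F'(\phi)\psi=\lambda\psi,\qquad\psi(0)=0,$$
has a nonzero solution in $L^2((0,b),\rho\,dx)$, where $\rho(x)=\exp(-\alpha\int_0^x\phi^\delta)$. The same terms are used on $(c,1)$, with $1$ and $c$ in place of $0$ and $b$.

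The eigenvalues are real and isolated, and at least one is negative (Lemma 4.1). Let $-\lambda_{\rm in}(\phi)$ be the largest negative eigenvalue and $\lambda_{\rm out}(\phi)$ the smallest positive one, with $\lambda_{\rm out}=\infty$ if there is none. Let $T_{\min}(u_0,u_1)$ be the infimum of the times in which $u_0$ can be steered exactly to $u_1$. Write $a^\pm=\max(\pm a,0)$.

**Theorem 1.3.** *Assume that $\mathcal S$ is connected. For each $x\in\{b,c\}$ there are exactly two large solutions $\phi_{x,\pm}$ that blow up at $x$, tending to $\pm\infty$. Put $\lambda_{x,\pm}=\lambda_{\rm in}(\phi_{x,\pm})$, and let $\lambda_0$ be the least of these four numbers. There is a constant $C$ such that the following hold.*

*(i) For all $u_0,u_1\in\mathcal S$,*
$$\Bigg|\,T_{\min}(u_0,u_1)-\max_{x\in\{b,c\},\,\pm}\ \frac{\delta}{\lambda_{x,\pm}}\log^+\frac{1+u_1(x)^\pm}{1+u_0(x)^\pm}\Bigg|\le C.$$

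*(ii) For all $T\ge C$,*
$$C^{-1}e^{-\lambda_0T}\le\sup_{u_0,u_1\in\mathcal S}\ \inf_f\ \|u(T)-u_1\|_{H_0^1(0,1)}\le Ce^{-\lambda_0T}.$$

Theorems 1.1 and 1.3(ii) show that the time needed for a prescribed accuracy in [13] can be made independent of the two states exactly when $\mathcal S$ is connected. The next result needs no connectedness assumption.

**Theorem 1.4.** *Let $\mathcal C$ be a component of $\mathcal S$ and let $\bar u,u^n\in\mathcal C$. Assume that $u^n(c)$ is bounded and that $(u^n)'(0)\to\phi'(0)$, where $\phi$ is a large solution on $(0,b)$. Then $|u^n(b)|\to\infty$, and the following hold.*

*(i) If $0$ is not an eigenvalue of $\phi$, then*
$$T_{\min}(\bar u,u^n)=\frac{\delta\log|u^n(b)|}{\lambda_{\rm in}(\phi)}+O(1),\qquad T_{\min}(u^n,\bar u)=\frac{\delta\log|u^n(b)|}{\lambda_{\rm out}(\phi)}+O(1).$$

*(ii) If $0$ is an eigenvalue, then one of these two times is at least $C^{-1}|u^n(b)|^{\delta/2}$ for all large $n$.*

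Every sequence in $\mathcal C$ with $|u^n(b)|\to\infty$ and $u^n(c)$ bounded has a subsequence as in the theorem. For given $\alpha,\beta,\gamma,\delta$, case (ii) is possible for only finitely many $b$. Proposition 4.2 shows that, for every $\delta$, suitable parameters give a connected $\mathcal S$, a disconnected $\mathcal S$, or case (ii).

To prove these results, we prescribe $u_x(t,0)$ and solve the equation in the direction of $x$. This idea is due to Guo and Littman [7] for semilinear equations and underlies the flatness method [10, 11]. We carry the sideways solution all the way to its blow-up curve. Treating that curve as a smooth unknown is in the spirit of Fuchsian reduction [9]. If the curve stays beyond $x=b$, we obtain a controlled trajectory. If it stays inside $(0,b)$, we obtain a barrier that applies to every control.

Singular solutions are a classical source of obstructions through the comparison principle [5]. That principle does not suffice for Theorem 1.1, where the relevant solutions intersect, so we use the zero number [1].

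### Our contributions

- We characterize when the approximate control time of [13] can be made independent of the steady states.
- We find the minimal exact control time up to a bounded term: for all pairs if $\mathcal S$ is connected, and otherwise in the setting of Theorem 1.4(i).
- We show that, near a large solution, the unconstrained control problem is governed by a scalar differential inequality, and we construct near-optimal solutions of that inequality.

Section 2 contains preliminaries, and Section 3 states the sideways existence result. Section 4 studies steady states and their spectra. Section 5 proves the lower bounds and Theorem 1.1. Section 6 proves the upper bounds and Theorems 1.3 and 1.4. Section 7 lists open questions. The Appendix proves Lemma 3.1 and Proposition 3.2.

## 2. Notations and preliminaries

We write $C$ for large and $\varepsilon$ for small positive constants. They never depend on $T$ or on the states that vary in a statement.

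### 2.1. Reduction to one side

The reflection $x\mapsto1-x$ turns $(c,1)$ into $(0,1-c)$ and $\alpha$ into $-\alpha$. We therefore study, for **any real** $\alpha$, the problem
$$u_t=u_{xx}-\alpha u^\delta u_x+F(u),\qquad u(t,0)=0.\tag{2.1}$$
Let $\phi_s$ solve (1.2) with $\phi_s(0)=0$ and $\phi_s'(0)=s$, on its maximal interval $[0,\ell(s))$. The function $\ell$ is lower semicontinuous, so
$$D=\{s:\ell(s)>b\}$$
is open. Let $\widehat D$ be its analogue for the reflected problem.

The map $u\mapsto(u'(0),-u'(1))$ sends $\mathcal S$ continuously onto $D\times\widehat D$. Its fibres are convex, and quintic interpolation on $\omega$ gives a continuous section. Hence the components of $\mathcal S$ correspond to those of $D\times\widehat D$, as in [13, Lemma 5.3].

A *transition* from $s_0$ to $s_1$ of duration $T>0$ is a solution of (2.1) in $C^\infty(\mathbb R\times[0,b))$ that equals $\phi_{s_0}$ for $t\le0$ and $\phi_{s_1}$ for $t\ge T$. It is *regular* if it is smooth up to $x=b$. By local parabolic regularity, every solution of (1.1) that joins two steady states restricts to a transition. The next lemma gives a converse.

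**Lemma 2.1.** *Let $u_0,u_1\in\mathcal S$ and $\Sigma=[0,b]\cup[c,1]$. Let $v\in C^\infty([0,T]\times\Sigma)$ solve the GBHE, vanish at $x=0,1$, and satisfy $v(0)=u_0|_\Sigma$. Then some control gives*
$$\|u(T)-u_1\|_{H_0^1}\le C\|v(T)-u_1\|_{C^1(\Sigma)}.$$

*Proof.* Let $\Pi g$ be the cubic polynomial with the same values and first derivatives as $g$ at $b$ and $c$. Put $u=v$ on $\Sigma$, and on $\omega$ put
$$u(t)=\Pi v(t)+(1-t/T)(u_0-\Pi u_0)+(t/T)(u_1-\Pi u_1).$$
Then $u\in C^1([0,T];H^2\cap H_0^1)$, and (1.1) defines $f$ on $\omega$. There, $u(T)-u_1=\Pi(v(T)-u_1)$. ∎

### 2.2. The zero number

We use the following result of Angenent. It follows from [1, Theorem D] after removing the drift and making an odd reflection.

**Theorem 2.2.** *Let $v$ be a smooth solution of $v_t=v_{xx}+a_1v_x+a_0v$ on $[t',t'']\times[0,x_1]$, with smooth coefficients, $v(t,0)=0$ and $v(t,x_1)\ne0$. For $t\in(t',t'')$, the number of zeros of $v(t,\cdot)$ in $(0,x_1)$ is finite and nonincreasing. If $v_x(t_0,0)=0$, it is strictly smaller after $t_0$ than before.*

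### 2.3. Jets

For $R>0$, let $\mathcal J_R$ be the Banach space of complex sequences $\mathbf a=(a_j)_{j\ge0}$ with
$$\|\mathbf a\|_{\mathcal J_R}=\sum_j|a_j|\frac{R^{2j}}{(2j)!}<\infty.$$
Since $\binom nj\le\binom{2n}{2j}$, this norm is submultiplicative for the Leibniz product. For a smooth function $\eta$, we write $j_t\eta=(\eta^{(j)}(t))_j$ and $|\eta|_t=\|j_t\eta\|_{\mathcal J_R}$. If $\eta$ is holomorphic on the unit disc centred at $t$, Cauchy's estimates give
$$|\eta|_t\le C\sup_{|z|<1}|\eta(t+z)|.\tag{2.2}$$
We fix a function $\Gamma$ of Gevrey order $3/2$ with $\Gamma=0$ for $t\le0$ and $\Gamma=1$ for $t\ge1$. It satisfies $\sup_t|\Gamma|_t<\infty$ for every $R$.

## 3. Sideways Well-Posedness up to Blow-Up

**Lemma 3.1.** *(i) The solution $\phi=\phi_s$ is unbounded if and only if $\ell(s)<\infty$. In that case $\sigma\phi\to+\infty$ for a sign $\sigma=\pm1$, and as $d:=\ell(s)-x\to0$,*
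$$d\,|\phi|^\delta\to K,\qquad d\,\phi'/\phi\to1/\delta,\tag{3.1}$$
*where $K>0$ solves $\delta\beta K^2+\sigma^\delta\alpha K=1+1/\delta$.*

*(ii) For large $|s|$, the derivative $\phi_s'$ does not vanish. Moreover, $\ell(s)\to0$ as $|s|\to\infty$.*

The proof is in the Appendix. Fix $\phi=\phi_{s_*}$ and a finite $L>0$ with either $L=\ell(s_*)$ (the *singular case*) or $L<\ell(s_*)$ (the *regular case*). We denote the argument of $\phi$ by $\zeta$ and put $d=L-\zeta$.

In the singular case, (3.1) gives
$$\kappa:=\alpha\phi^\delta-\frac{2F(\phi)}{\phi'}\sim\frac rd,\qquad r=1+\frac1\delta+\delta\beta K^2.\tag{3.2}$$
Choose $0<\zeta_0<\zeta_1<L$ such that $\sigma\phi'>0$ and $\kappa>0$ on $[\zeta_0,L)$. Choose a smooth $\chi:[0,L]\to[0,1]$ equal to $0$ on $[0,\zeta_0]$ and to $1$ on $[\zeta_1,L]$. In the regular case, put $\chi=0$, $\sigma=1$ and $\zeta_1=L$.

We seek solutions $U$ of (2.1) in the form
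$$U(t,X)=Y,\qquad X=\zeta+\chi w,\qquad Y=\phi(\zeta)-\sigma(1-\chi)w,\qquad w=w(t,\zeta).\tag{3.3}$$
Thus the graph of $\phi$ is displaced vertically near $0$ and horizontally near its singularity. The function $n_0=\sigma(1-\chi)+\chi\phi'$ never vanishes, and to first order $U-\phi=-n_0w$.

The map $(\zeta,w)\mapsto(X,Y)$ is injective for $|w|\le\varepsilon$. Indeed, it is a tubular chart over compact subintervals of $[0,L)$, and it is injective for $\zeta\ge\zeta_1$. Two points with the same image have $|\zeta-\zeta'|\le2\varepsilon$, so one of these two facts applies to them.

Put $n=\sigma(1-\chi)X_\zeta+\chi Y_\zeta$. Then
$$U_x=\frac{Y_\zeta}{X_\zeta},\qquad U_t=-\frac{nw_t}{X_\zeta},\qquad U_{xx}=\frac{Y_{\zeta\zeta}X_\zeta-Y_\zeta X_{\zeta\zeta}}{X_\zeta^3},$$
and the coefficient of $w_{\zeta\zeta}$ in the last numerator is $-n$. Hence the equation in (2.1) becomes
$$w_{\zeta\zeta}=X_\zeta^2\,w_t+B(\zeta,w,p),\qquad p=w_\zeta.\tag{3.4}$$
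Here $B$ is rational in $(w,p)$, with denominator $n$ and coefficients smooth on $[0,L)$, and $B(\zeta,0,0)=0$. For $\zeta\ge\zeta_1$, equation (1.2) for $\phi$ gives
$$B=-p(1+p)\Big[\alpha\phi^\delta-(2+p)\frac{F(\phi)}{\phi'}\Big]=-\kappa p\,\big(1+Q(\zeta,p)\big).\tag{3.5}$$
By (3.1), $Q$ is a polynomial in $p$ with bounded coefficients and no constant term.

Let $\psi_\lambda$ solve $\mathcal A\psi=\lambda\psi$ with $\psi(0)=0$ and $\psi'(0)=1$.

**Proposition 3.2.** *There are $R,\varepsilon_0>0$ and a bounded holomorphic map $\mathcal W$ from the ball of radius $\varepsilon_0$ in $\mathcal J_R$ to $W^{1,\infty}(0,L)$, with $\mathcal W(0)=0$ and*
$$\mathcal W'(0)(\lambda^j)_j=w_\lambda:=-\psi_\lambda/n_0\qquad(\lambda\in\mathbb C),$$
*that have the following property. Let $\eta$ be real and smooth on an interval $J$, with $|\eta|_t<\varepsilon_0$. Then $w(t,\cdot)=\mathcal W(j_t\eta)$ is a smooth solution of (3.4) on $J\times[0,L)$. All its time derivatives extend continuously to $\zeta=L$, and*
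$$|w|+|w_\zeta|+|w_{t\zeta}|\le C|\eta|_t.\tag{3.6}$$
*Through (3.3), it defines a smooth solution $U[\eta]$ of (2.1) with $U_x(t,0)=s_*+\eta(t)$. On any time interval where $\eta$ is constant, $U[\eta]=\phi_{s_*+\eta}$.*

The proof is in the Appendix. In the regular case, $U[\eta]$ is defined for $0\le x<L$. In the singular case, it is defined for $0\le x<L+H[\eta](t)$, where
$$H[\eta](t):=w(t,L),$$
and $\sigma U\to+\infty$ at this curve. Taylor expansion of $\mathcal W$ gives
$$H[\eta](t)=\Lambda(\partial_t)\eta(t)+O(|\eta|_t^2),\qquad\Lambda(\lambda)=\sum_j\Lambda_j\lambda^j=w_\lambda(L),\tag{3.7}$$
with $|\Lambda_j|\le CR^{2j}/(2j)!$. Thus $\Lambda$ is entire of order at most $1/2$.

Taking $\eta$ constant shows that the set $\{\ell<\infty\}$ is open, that $\ell$ is analytic on it with $\ell'(s_*)=\Lambda(0)$, and that the sign $\sigma$ is locally constant.

We shall also use an elementary fact, which follows by comparison with a multiple of $d^a$. If $\tilde\kappa\ge r'/d$ on $[\zeta_2,L)$ and $0\le a<r'$, then
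$$|p'+\tilde\kappa p|\le\theta d^{a-1}\ \text{ and }\ |p(\zeta_2)|\le\theta\quad\Longrightarrow\quad|p|\le C\theta d^a.\tag{3.8}$$

## 4. Steady States, Their Spectra and Their Components

### 4.1. Spectral analysis at a large solution

**Lemma 4.1.** *Let $\phi$ be a large solution on $(0,L)$.*

*(i) Its eigenvalues are the zeros of $\Lambda$. These zeros are real and simple.*

*(ii) At least one eigenvalue is negative.*

*(iii) One has $\sigma\Lambda(\lambda)<0$ for large $\lambda>0$. If $\phi'$ never vanishes, this holds for all $\lambda\ge0$.*

*Proof.* Put $\tilde\rho=\rho\phi'^2$. Since $\mathcal A\phi'=0$, the quotient $g=\psi_\lambda/\phi'$ satisfies
$$(\tilde\rho g')'=\lambda\tilde\rho g\tag{4.1}$$
wherever $\phi'\ne0$. On $[\zeta_1,L)$ we have $g=-w_\lambda$ and $\tilde\rho'/\tilde\rho=\kappa$, so $\tilde\rho=d^{-r+o(1)}$.

(i) If $\Lambda(\lambda)\ne0$, then $\rho|\psi_\lambda|^2=\tilde\rho|w_\lambda|^2$ is not integrable near $L$, because $r>1$.

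Suppose that $\Lambda(\lambda)=0$. If $w_\lambda'=O(d^a)$, then $w_\lambda=O(d^{a+1})$. Hence (3.8) gives $w_\lambda'=O(d^{a'})$ whenever $0\le a'\le a+2$ and $a'<r$. Starting from $a=0$, we obtain $w_\lambda'=O(d^a)$ and $w_\lambda=O(d^{a+1})$ for every $a<r$. In particular, $\lambda$ is an eigenvalue.

For $x\ge\zeta_1$, Green's formula reads
$$(\lambda-\mu)\int_0^x\rho\,\psi_\lambda\psi_\mu=\big[\tilde\rho\,(w_\lambda'w_\mu-w_\lambda w_\mu')\big](x).$$
Taking $\mu=\bar\lambda$ and letting $x\to L$ shows that $\lambda$ is real. Next, differentiate in $\mu$ at $\mu=\lambda$. If $\Lambda'(\lambda)=0$, then $\partial_\lambda w_\lambda=O(d)$ and $\partial_\lambda w_\lambda'=O(1)$. Letting $x\to L$ gives $\int\rho\psi_\lambda^2=0$, which is impossible.

(ii) Otherwise $w_\lambda(L)\ne0$ for all $\lambda<0$. The zeros of $w_\lambda$ in $[0,L)$ are simple, so their number would be finite and independent of $\lambda<0$. By Sturm comparison, it tends to infinity as $\lambda\to-\infty$.

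(iii) For large $\lambda$, the function $\psi_\lambda$ is positive on $(0,\zeta_1]$, and $\psi_\lambda'(\zeta_1)/\psi_\lambda(\zeta_1)\to+\infty$. Hence $\sigma g$ is positive and increasing at $\zeta_1$. By (4.1) it remains so, and therefore $-\sigma\Lambda(\lambda)>0$. If $\phi'$ never vanishes, the same argument starts at $0$ and works for every $\lambda\ge0$. ∎

### 4.2. Connected components

**Proposition 4.2.** *There is $b_*\in(0,\infty]$, depending only on $\alpha,\beta,\gamma,\delta$, with the following properties.*

*(i) The set $D$ is an interval if and only if $b<b_*$. In that case $D=(s_-,s_+)$ with $s_-<0<s_+$, the only large solutions on $(0,b)$ are $\phi_{s_\pm}$, and $\phi_s'$ does not vanish for $s$ near $s_\pm$.*

*(ii) For every $b$, the set $D$ is a finite union of bounded intervals, and $\ell=b$ at their endpoints.*

*(iii) The function $\ell$ has finitely many critical values in $(0,1]$. If $b=b_*$, some endpoint of a component of $D$ is a critical point.*

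*(iv) If $\gamma<1/(\delta+1)$ and the ratio $\alpha/\sqrt\beta>0$ is fixed and small enough, then $b_*$ is a finite constant times $\beta^{-1/2}$.*

*Proof.* The set of $s>0$ with $\ell(s)<\infty$ and $\phi_s'>0$ is open, by Proposition 3.2. By Lemma 3.1 it has an unbounded component $(a_+,\infty)$. On this component $\ell'<0$, by Lemma 4.1(iii).

We claim that $\ell(a_+)=\infty$. This is clear if $a_+=0$. Otherwise $\phi_{a_+}'$ is a nonzero, nonnegative solution of the linearized equation, so it is positive. A finite $\ell(a_+)$ would then contradict the definition of $a_+$.

Thus $\ell$ decreases from $\infty$ to $0$ on $(a_+,\infty)$. Define $a_-\le0$ in the same way for negative slopes, and put $b_*=\min_{[a_-,a_+]}\ell$. The minimum exists by lower semicontinuity, and (i) follows.

Since $\ell(0)=\infty$, every component of $\{\ell<\infty\}$ has a finite endpoint, where $\ell\to\infty$. So the analytic function $\ell$ is nowhere locally constant. The set $[a_-,a_+]\cap\{\ell\le1\}$ is compact, so it contains finitely many critical points and finitely many solutions of $\ell=b$. For $b=b_*$, a minimizer is an isolated point of $\mathbb R\setminus D$ and a critical point. This proves (ii) and (iii).

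For (iv), rescaling $x$ reduces the problem to $\beta=1$. Put $W(u)=\int_0^uF$. Then
$$W(1)=\frac{\delta}{2(\delta+2)}\Big(\frac1{\delta+1}-\gamma\Big)>0,$$
and $(1,0)$ is a saddle in the phase plane. For $\alpha=0$, its stable manifold crosses $u=0$ with slope $\sqrt{2W(1)}$. Hence, for small $\alpha>0$, there is $\bar s>0$ such that $\phi_{\bar s}$ increases to $1$.

The energy $\frac12\phi'^2+W(\phi)$ has derivative $\alpha\phi^\delta\phi'^2$. Consider the decreasing unstable branch of the saddle. If $\delta$ is even, its energy increases beyond $W(1)=\max_{\mathbb R}W$, so it is unbounded. If $\delta$ is odd, it reaches $u=0$ with negative slope, and is then unbounded because $F>0$ on $(-\infty,0)$.

For $s$ slightly below $\bar s$, the orbit of $\phi_s$ follows this branch, so $\ell(s)<\infty$. Since $\ell(0)=\ell(\bar s)=\infty$, this slope lies in $[a_-,a_+]$. Therefore $b_*<\infty$. ∎

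In particular, $\mathcal S$ is connected when $b$ and $1-c$ are small. In the setting of (iv), it is disconnected for large $\beta$, and the choice $b=b_*$ produces the eigenvalue $0$.

### 4.3. Ends

An *end* consists of a component $I$ of $D$ and one of its endpoints $s_*$. Let $\nu=\pm1$ be the sign for which $s_*+\nu\eta\in I$ for small $\eta>0$. We apply Proposition 3.2 with $L=b$. From now on, $U[\eta]$, $w[\eta]$ and $H[\eta]$ refer to the slope $s_*+\nu\eta(t)$. With $P=\nu\Lambda$,
$$H[\eta](t)=P(\partial_t)\eta(t)+O(|\eta|_t^2).\tag{4.2}$$

For constant $\eta\downarrow0$, there are $A>0$ and an integer $m\ge1$ such that
$$H[\eta]\sim A\eta^m,\qquad\sigma\phi_{s_*+\nu\eta}(b)\sim\big(K/H[\eta]\big)^{1/\delta}.\tag{4.3}$$
The first relation holds by analyticity. For the second, the equation $\zeta+w(\zeta)=b$ and (3.6) give $b-\zeta\sim H[\eta]$, and we apply (3.1).

The end is *simple* if $m=1$. Equivalently, $P(0)>0$, or $0$ is not an eigenvalue. For $s_0,s_1\in I$, we write $\eta_i=|s_i-s_*|$ and
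$$\tau(s_0,s_1)=\max\Big\{\frac1{\lambda_{\rm in}}\log\frac{\eta_0}{\eta_1},\ \frac1{\lambda_{\rm out}}\log\frac{\eta_1}{\eta_0}\Big\}\ge0.$$
Finally, $I'$ denotes a subinterval of $I$ whose closure lies in $I\cup\{s_*\}$.

## 5. On the Lack of a Uniform Control Time

Fix an end and put $\phi=\phi_{s_*}$. For $s\in I$, the zeros of $\phi_s-\phi$ are simple and stay away from $b$, locally uniformly in $s$. Their number $k$ in $(0,b)$ is therefore independent of $s\in I$.

A *barrier* is a smooth positive function $\eta$ on an open half-line $J$ such that $|\eta|_t<\varepsilon_0$ and $H[\eta]<0$ on $J$, and $|\eta|_t\to0$ as $|t|\to\infty$. For a function $v$ on $[0,b)$, let $Z(v,t)$ be the number of zeros of $v-U[\eta](t,\cdot)$ in $(0,b+H[\eta](t))$.

**Lemma 5.1.** *Let $\eta$ be a barrier.*

*(i) For $s$ in a compact subset of $I$ and $|\eta|_t\le\varepsilon$, one has $Z(\phi_s,t)=k$, and these zeros are simple.*

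*(ii) If the end is simple, then $Z(\phi_s,t)=k$ whenever $s\in I'$ and $|\eta|_t\le\varepsilon|s-s_*|$. If $D$ is an interval, $I'$ may be replaced by $D$.*

*Proof.* (i) The functions $\phi_s$ are uniformly bounded on $[0,b]$, so there are no zeros beyond some fixed $x_1<b$. On $[0,x_1]$, the function $U[\eta](t,\cdot)$ is $C^1$-close to $\phi$.

(ii) By (i), it suffices to treat small $a=|s-s_*|$. Since the chart (3.3) is injective, $Z(\phi_s,t)$ counts the zeros of $(w[a]-w[\eta](t,\cdot))/a$ in $(0,b)$. This function is within $C(a+\varepsilon)$ of $\nu w_0$ in $W^{1,\infty}(0,b)$. The function $w_0$ has only simple zeros, and $w_0(b)\ne0$. So the count is the same as for $\eta=0$, which is $k$.

If $D$ is an interval and $s$ is near its other endpoint, then $\phi_s$ and $U[\eta]$ are monotone in opposite directions, and $Z=k=0$. ∎

**Lemma 5.2.** *Let $\eta$ be a barrier on $J$, let $t_1\in J$, and let $s_0,s_1\in I$.*

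*(a) Suppose that $J$ is unbounded above and $Z(\phi_{s_0},t_1)=k$. Then every transition from $s_0$ to $s_1$ of duration $T$ satisfies $\eta(t_1+T)<\eta_1$.*

*(b) Suppose that $J$ is unbounded below. Let $u\in C^\infty(\mathbb R\times[0,b))$ solve (2.1), with $u=\phi_{s_0}$ for $t\le0$. If $T>0$ and $Z(u(T),t_1)\ge k$, then $\eta(t_1-T)<\eta_0$.*

*Proof.* The blow-up curve of $U=U[\eta]$ lies strictly inside $(0,b)$, where $u$ is locally bounded. Locally in time, $u-U$ therefore has no zeros beyond some fixed $x_1$ to the left of this curve. By Theorem 2.2, $Z(u(t),t)$ is nonincreasing, and it drops whenever $u_x(t,0)=U_x(t,0)$.

(a) Shift time so that the transition starts at $t_1$. The count is $k$ at $t_1$, and also for all large $t$ by Lemma 5.1(i). So it never drops after $t_1$. Hence $\eta(t)\ne\eta_1$ for $t\ge t_1+T$. Since $\eta(t)\to0$, the claim follows.

(b) Shift time so that $T$ becomes $t_1$. The count is $k$ near $-\infty$ and at least $k$ at $t_1$. So it never drops before $t_1$. Hence $\eta(t)\ne\eta_0$ for $t\le t_1-T$, and the claim follows in the same way. ∎

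**Proposition 5.3.** *At a simple end, every transition from $s_0\in I'$ to $s_1\in I'$ has duration at least $\tau(s_0,s_1)-C$. If $D$ is an interval, $I'$ may be replaced by $D$.*

*Proof.* Let $\lambda=\lambda_{\rm in}$. The function $P$ is positive on $(-\lambda,0]$ and changes sign at $-\lambda$. Choose $\mu\in(\lambda,2\lambda)$ with $P(-\mu)<0$, and put
$$\eta(t)=e^{-\lambda t}+e^{-\mu t}.\tag{5.1}$$
By (4.2), $H[\eta]=P(-\mu)e^{-\mu t}+O(e^{-2\lambda t})$, so $\eta$ is a barrier for large $t$. Lemma 5.1(ii) applies to $s_0$ at time $t_1=\lambda^{-1}\log(1/\eta_0)+C$. Lemma 5.2(a) then gives
$$T\ge\lambda^{-1}\log(\eta_0/\eta_1)-C.$$

If $\lambda=\lambda_{\rm out}$ is finite, choose $\mu\in(\lambda,2\lambda)$ with $P(\mu)<0$. Then $e^{\lambda t}+e^{\mu t}$ is a barrier near $-\infty$. Lemma 5.1(ii) applies to $s_1$ at time $t_1=-\lambda^{-1}\log(1/\eta_1)-C$. Lemma 5.2(b) gives $T\ge\lambda^{-1}\log(\eta_1/\eta_0)-C$. ∎

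*Proof of Theorem 1.1.* After a reflection, we may assume that $D$ is not an interval. Its complement then has a compact component, possibly a single point, on which $\sigma$ is constant. The two adjacent ends have opposite values of $\nu$, so one of them has $\nu=\sigma$.

At that end, Lemma 4.1(iii) provides $\mu>0$ with $P(\mu)<0$. By (4.2), $\eta=e^{\mu t}$ is a barrier near $-\infty$.

Fix $u_1\in\mathcal S$ with slope $s_1=u_1'(0)\in I$. By Lemma 5.1(i), there is $t_1$ such that $\phi_{s_1}-U[\eta](t_1,\cdot)$ changes sign $k$ times. Hence there is $\hat\delta>0$ such that every continuous $v$ with $\|v-u_1\|_{L^2}\le\hat\delta$ satisfies $Z(v,t_1)\ge k$.

Let $u_0^n\in\mathcal S$ agree with $u_1$ on $[c,1]$ and have slope $s_*+\nu/n$ at $0$, for large $n$. Extend a controlled solution by $u_0^n$ before time $0$, and with $f=0$ after time $T$. If $\|u(T)-u_1\|_{L^2}\le\hat\delta$, Lemma 5.2(b) gives $T>\mu^{-1}\log n+t_1$. By (4.3), $\log A_n=(m/\delta)\log n+O(1)$. ∎

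## 6. Controllability Between Steady States in Near-Optimal Time

### 6.1. Construction of transitions

**Lemma 6.1.** *Any two slopes in a compact subinterval of $D$ are joined by a regular transition of bounded duration.*

*Proof.* Given $s\in D$, apply the regular case of Proposition 3.2 with $b<L<\ell(s)$ and $\eta=a+(a'-a)\Gamma$. This joins any two slopes near $s$ in time $1$. Conclude by compactness and concatenation. ∎

Now fix a simple end. Call a smooth real function $E$ on $\mathbb R$ a *profile* if
$$\sup_t|E|_t<\infty\qquad\text{and}\qquad P(\partial_t)E\ge C^{-1}|E|_t^2\ \text{ on }\mathbb R.$$
For a profile $E$ and small $a>0$, $a'\ge0$, formula (4.2) gives
$$H[a+a'E]\ge P(0)a-Ca^2+(C^{-1}a'-Ca'^2)|E|_t^2>0.\tag{6.1}$$
So $U[a+a'E]$ is smooth up to $x=b$.

**Lemma 6.2.** *(i) There is a profile with $E=1$ for $t\le0$ and $|E|_t\le Ce^{-\lambda_{\rm in}t}$ for $t\ge0$.*

*(ii) If $\lambda_{\rm out}=\infty$, there is a profile with $E=0$ for $t\le0$ and $E=1$ for all large $t$.*

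*Proof.* (i) Write $\lambda=\lambda_{\rm in}$. For small $\varepsilon\in(0,\lambda]$, put
$$g(t)=(1+e^{\varepsilon t})^{-1},\qquad E_0=g^{\lambda/\varepsilon}\le g.$$
Then $(\log E_0)'=-\lambda(1-g)$ and $(\log E_0)''=-\lambda\varepsilon g(1-g)$. For complex $|z|\le1$ we have $|g(t+z)|\le Cg(t)$, and therefore
$$E_0(t+z)=E_0(t)\,e^{-\lambda(1-g(t))z}\big(1+O(\varepsilon g(t))\big),$$
uniformly in $t$ and $\varepsilon$. By (2.2), $|E_0|_t\le CE_0(t)$ and
$$P(\partial_t)E_0=\big[P(-\lambda+\lambda g)+O(\varepsilon g)\big]E_0.$$
The zero $-\lambda$ is simple and $P>0$ on $(-\lambda,0]$, so $P(-\lambda+\lambda g)\ge C^{-1}g$. For a fixed small $\varepsilon$, it follows that $E_0$ is a profile. Also $E_0\le e^{-\lambda t}$.

As $t\to-\infty$, we have $|E_0-1|_t\to0$. Since $P(0)>0$, the function $1+\Gamma(t-t')(E_0-1)$ is still a profile when $t'$ is very negative. A translate of it has the required properties.

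(ii) By Lemma 4.1 and Hadamard's factorization theorem,
$$P(\lambda)=P(0)\prod_j(1+\lambda/\lambda_j),\qquad\lambda_j>0,\qquad\sum_j\lambda_j^{-1}<\infty.$$
Following the classical inversion of such products [8], let $G$ be the law of a sum of independent exponential random variables with rates $\lambda_j$. It is a probability measure on $[0,\infty)$.

Put $h(t)=e^{-1/t^2}$ for $t>0$ and $h(t)=0$ otherwise. On a disc $|z-t|\le\varepsilon t$ we have $\operatorname{Re}z^{-2}\ge\frac34t^{-2}$. Cauchy's estimates give
$$|h^{(j)}(t)|\le j!\,(\varepsilon t)^{-j}e^{-1/(4t^2)}h(t)^{1/2}\le C^jj!^{3/2}h(t)^{1/2}.$$
Since $h$ is nondecreasing, $E_0=G*h$ satisfies $|E_0|_t\le Ch(t)^{1/2}$.

Each factor $1+\partial_t/\lambda_j$ removes one exponential variable from $G$. The Taylor coefficients of the partial products increase to those of $P$, and the sum of the remaining variables tends to $0$. Dominated convergence gives $P(\partial_t)E_0=P(0)h$. Thus $E_0$ is a profile, and it vanishes for $t\le0$.

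Finally, $|E_0-1|_t\to0$ as $t\to+\infty$. We take $E=E_0+\Gamma(t-t')(1-E_0)$ with $t'$ large. ∎

**Proposition 6.3.** *At a simple end, any $s_0\in I'$ is joined to any $s_1\in I'$ by a regular transition of duration at most $\tau(s_0,s_1)+C$.*

*Proof.* By Lemma 6.1, we may assume that $\eta_0$ and $\eta_1$ are small.

If $\eta_1\le\eta_0$, take $E$ from Lemma 6.2(i) and put
$$\eta(t)=\eta_1+(\eta_0-\eta_1)E(t)\big(1-\Gamma(t-T)\big),\qquad T=\lambda_{\rm in}^{-1}\log(\eta_0/\eta_1)+T_0.$$
For $t\le T$, we have $H[\eta]>0$ by (6.1). For $t\ge T$, we have $|\eta-\eta_1|_t\le Ce^{-\lambda_{\rm in}T_0}\eta_1$. So (4.2) gives $H[\eta]>0$ there as well, once the constant $T_0$ is large. Hence $U[\eta]$ is a regular transition of duration $T+1$.

Suppose that $\eta_1>\eta_0$ and $\lambda_{\rm out}<\infty$. The form of (4.2) is unchanged if we replace $t$ by $-t$ and $P(\lambda)$ by $P(-\lambda)$. We therefore carry out the preceding scalar construction for $P(-\lambda)$, from $\eta_1$ down to $\eta_0$, and reverse time in the resulting function $\eta$.

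If $\eta_1>\eta_0$ and $\lambda_{\rm out}=\infty$, take $\eta=\eta_0+(\eta_1-\eta_0)E$ with $E$ from Lemma 6.2(ii), and apply (6.1). ∎

### 6.2. Exact control times

*Proof of Theorem 1.4.* The slopes $(u^n)'(0)$ converge to an end, so $|u^n(b)|\to\infty$ by (4.3). Since $u^n(c)$ is bounded, (4.3) also shows that the slopes at $x=1$ stay in a compact subinterval of $\widehat D$. By Lemma 6.1, the right side needs only a bounded time. Part (i) now follows from Propositions 5.3 and 6.3, Lemma 2.1, and (4.3) with $m=1$.

In case (ii), we have $m\ge2$, $P(0)=0$ and $P'(0)\ne0$. Put $\eta(t)=\theta|t|^{-1/(m-1)}$. As $|t|\to\infty$, its jet in $\mathcal J_R$ is $(\eta,\eta',0,\dots)+o(|\eta'|)$. We compare it with the constant jet $(\eta(t),0,\dots)$. Since $\mathcal W$ is $C^1$,
$$H[\eta](t)=(A+o(1))\,\eta(t)^m+(P'(0)+o(1))\,\eta'(t).$$
Both terms have order $|t|^{-m/(m-1)}$, and the second dominates if $\theta>0$ is small. So $\eta$ is a barrier near $+\infty$ if $P'(0)>0$, and near $-\infty$ if $P'(0)<0$.

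Choose $t_1$ by applying Lemma 5.1(i) to the fixed slope $\bar u'(0)$. Lemma 5.2 then bounds one of the two times from below by $C^{-1}|(u^n)'(0)-s_*|^{1-m}-C$. By (4.3), this has order $|u^n(b)|^{\delta(m-1)/m}$, and $(m-1)/m\ge1/2$. ∎

*Proof of Theorem 1.3(i).* Proposition 4.2(i) gives the four large solutions. By Lemma 4.1(iii), all four ends are simple and have $\lambda_{\rm out}=\infty$. By (4.3),
$$\log|s-s_\pm|=-\delta\log\big(1+\phi_s(b)^\pm\big)+O(1)\qquad\text{uniformly for }s\in D.\tag{6.2}$$
Proposition 5.3 shows that every transition from $s_0$ to $s_1$ has duration at least $\tau_b-C$, where
$$\tau_b=\max_\pm\frac1{\lambda_{b,\pm}}\log^+\frac{|s_0-s_\pm|}{|s_1-s_\pm|}.\tag{6.3}$$

Conversely, there is a regular transition of duration at most $\tau_b+C$. If $s_0s_1\ge0$, this is Proposition 6.3. Otherwise we apply that proposition twice, passing through the slope $0$. The first step takes bounded time because $\lambda_{\rm out}=\infty$.

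The same holds on the right side. We let the faster side wait and conclude by Lemma 2.1 and (6.2). ∎

### 6.3. The worst-case error

*Proof of Theorem 1.3(ii).* **Lower bound.** Choose an end with $\lambda_{\rm in}=\lambda_0$. Here $\nu=-\sigma$ and $k=0$. Take $u_0=0$ and the barrier (5.1), and fix $t_1$ with $Z(0,t_1)=0$. The count stays zero for every control, so $\sigma u(T)\le\sigma U[\eta](t_1+T,\cdot)$.

On $[0,\zeta_0]$ we have $U[\eta]=\phi-\sigma w$. Proposition 3.2 therefore gives
$$\sigma\big(\phi-u(T)\big)\ge e^{-\lambda_0(t_1+T)}\big(\psi_{-\lambda_0}+o(1)\big)\qquad(T\to\infty),$$
uniformly on $[0,\zeta_0]$ and in $f$. Since $\psi_{-\lambda_0}>0$ just to the right of $0$, we get $\|\phi-u(T)\|_{L^2(0,\zeta_0)}\ge C^{-1}e^{-\lambda_0T}$. Steady states $u_1$ approximate $\phi$ arbitrarily well on $[0,\zeta_0]$, and the lower bound follows.

**Upper bound.** By Lemma 2.1, it suffices to work on one side. We must steer any $\phi_{s_0}$ to within $Ce^{-\lambda_0T}$ of any $\phi_{s_1}$ in $C^1([0,b])$.

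Put $\theta=e^{-\lambda_0(T-T_1)}$, with $T_1$ a large constant. By the upper bound associated with (6.3), every slope at distance at least $\theta$ from both ends is reached exactly in time $T-1$. So we may assume that $\eta_1=|s_1-s_*|<\theta$ for one of the ends. We shall reach a state whose singularity coincides with that of the target and is momentarily at rest.

Choose a function $g\le0$ of Gevrey order $3/2$, supported in $[0,1]$, with $\min P(\partial_t)g=-2P(0)$. This is possible by scaling, because $\int P(\partial_t)g=P(0)\int g$. For $a\in[\theta,4\theta]$, formula (4.2) gives
$$\min_tH[a+\theta g](t)=P(0)(a-2\theta)+O(\theta^2).$$
On the other hand, $0<H_1:=H[\eta_1]\le P(0)\theta+O(\theta^2)$. By continuity, there is $a$ for which the minimum equals $H_1$. It is attained at some $t_0\in(0,1)$.

We reach the slope $s_*+\nu a$ by time $T-t_0$, and then follow $U=U[a+\theta g]$ for time $t_0$. This solution is smooth up to $x=b$, since $H\ge H_1>0$.

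Both $w=w[a+\theta g]$ at time $t_0$ and $w=w[\eta_1]$ satisfy $w=H_1$ and $w_t=0$ at $\zeta=b$. By (3.6), $|w_t|\le C\theta d$ and $|p|\le C\theta$. For $\zeta\ge\zeta_1$, equations (3.4) and (3.5) give
$$p_\zeta+\kappa\,(1+O(\theta))\,p=O(\theta d).$$
Since $r>1+1/\delta$ and $\delta\ge1$, estimate (3.8) yields, on a fixed interval $[\zeta_2,b)$,
$$|p|\le C\theta d^{1+1/\delta},\qquad|w-H_1|\le C\theta d^{2+1/\delta}.$$
By (3.1) and (1.2), $|\phi'|\le Cd^{-1-1/\delta}$ and $|\phi''|\le Cd^{-2-1/\delta}$. At $x=\zeta+w$, the derivative of the corresponding solution is therefore
$$\frac{\phi'(\zeta)}{1+p}=\phi'(x-H_1)+O(\theta).$$
Thus $U_x(t_0,\cdot)$ and $\phi_{s_1}'$ differ by $O(\theta)$ on a fixed neighbourhood of $b$ in $[0,b]$. On the rest of $[0,b]$, both equal $\phi'+O(\theta)$, by (3.6). Both functions vanish at $0$, so $\|U(t_0,\cdot)-\phi_{s_1}\|_{C^1([0,b])}\le C\theta$. ∎

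## 7. Concluding Remarks

### 7.1. Uniform tracking

When $\mathcal S$ is disconnected, Theorem 1.1 shows that the constants $C$ and $\epsilon_0^*$ in the tracking estimate of [13] cannot both be independent of the states. When $\mathcal S$ is connected, we have proved uniformity of the terminal error only. We have not examined whether a whole path can be tracked with uniform constants.

### 7.2. Remaining cases

For disconnected $\mathcal S$, suppose that $u_0$ and $u_1$ approach two different simple ends of one interval $I$. Concatenation bounds the transition time by the sum of the departure and arrival times, plus a constant. We have not proved the matching lower bound. At an end that is not simple, we have proved only lower bounds.

## Appendix

*Proof of Lemma 3.1.* (i) If $\phi$ is bounded, then $\phi'$ solves a linear equation with bounded coefficients and source, so $\ell(s)=\infty$.

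Suppose that $\phi$ is unbounded. Since $uF(u)<0$ for large $|u|$, every critical point of $|\phi|$ at a large value is a strict minimum. Hence eventually $|\phi|'>0$, and $\sigma\phi\to+\infty$ for a sign $\sigma$. Put $\iota=\sigma^\delta$, $v=|\phi|^{-\delta}$ and $q=-1/v'>0$. In the variable $y=-\log v$, equation (1.2) becomes
$$q_y=-q\Big[\delta\beta(1-\iota v)(1-\iota\gamma v)q^2+\iota\alpha q-1-\frac1\delta\Big].$$
For large $y$, the bracket is bounded away from zero when $|q-K|\ge\varepsilon$, and there it has the sign of $q-K$. Hence $q\to K$. Since $dx/dv=-q$, we get $\ell(s)<\infty$ and $d\sim Kv$. Finally, $\phi'/\phi=1/(\delta qv)$.

(ii) Let $s>0$; the other case is analogous. As a function of $u=\phi_s$, the derivative $\xi=\phi_s'$ satisfies $d\xi/du=\alpha u^\delta-F(u)/\xi$. For a small fixed $\varepsilon$ and every large $M$, the inequality $\xi\ge\varepsilon u^{\delta+1}$ persists for $u\ge M$ once it holds at $u=M$. Given $M$, for large $s$ we have $\xi\ge s/2\ge\varepsilon M^{\delta+1}$ on $[0,M]$. So $\phi_s'>0$ and
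$$\ell(s)\le\frac{2M}s+\frac1{\varepsilon\delta M^\delta}.$$
Let $s\to\infty$ and then $M\to\infty$. ∎

*Proof of Proposition 3.2.* **Step 1: the equation for jets.** In this proof, set $\kappa=0$ on $[0,\zeta_1)$. We replace functions of $t$ by sequences, products by Leibniz products, and $\partial_t$ by the shift $(Sw)_j=w_{j+1}$. Equations (3.4) and (3.5) become
$$p'+\kappa p=\mathcal N(p):=X_\zeta^2\,Sw+\mathbf 1_{\zeta<\zeta_1}B-\kappa pQ,\qquad w=\int_0^\zeta p,\qquad p(0)=-\sigma\mathbf a.\tag{A.1}$$

For $M\ge1$, define the weights
$$m_j(\zeta)=e^{M(L-\zeta)}\frac{\big(M(2L-\zeta)\big)^{2j}}{(2j)!}.$$
They satisfy $-m_j'\ge Mm_j$ and, for $j\ge1$, $m_j''\ge M^2m_{j-1}$. Each norm $\|p\|_\zeta=\sum_jm_j(\zeta)|p_j(\zeta)|$ is submultiplicative. Let $\mathcal X$ be the Banach space of sequences of continuous functions on $[0,L)$ with
$$N(p)=\sum_j\Big(\sup_\zeta m_j|p_j|+\int_0^L(\kappa m_j-m_j')|p_j|\,d\zeta\Big)<\infty.$$

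**Step 2: linear estimates.** If $p'+\kappa p=g$, then
$$(m_j|p_j|)'+(\kappa m_j-m_j')|p_j|\le m_j|g_j|.$$
Integrating and summing gives
$$N(p)\le2\|p\|_0+2\int_0^L\|g\|_\zeta\,d\zeta.\tag{A.2}$$
Let $w=\int_0^\zeta p$. The weights decrease, and Fubini's theorem gives $\int m_j''|w_j|\le\int(-m_j')|p_j|$. Hence
$$\sup_\zeta\|w\|_\zeta\le\int_0^L\|p\|_\zeta\,d\zeta\le\frac{N(p)}M,\qquad\int_0^L\|Sw\|_\zeta\,d\zeta\le\frac{N(p)}{M^2}.\tag{A.3}$$

**Step 3: contraction.** We have $X_\zeta=1+\chi'w+\chi p$. On $[0,\zeta_1]$, the function $B$ is a power series in $(w,p)$ with no constant term, uniformly convergent on a fixed bidisc. The polynomial $pQ$ vanishes to second order and has bounded coefficients. Submultiplicativity and (A.3) therefore give
$$\int_0^L\|\mathcal N(p)-\mathcal N(\tilde p)\|_\zeta\,d\zeta\le C_0\,(M^{-1}+\varepsilon)\,N(p-\tilde p)$$
whenever $N(p),N(\tilde p)\le\varepsilon$ and $\varepsilon$ is small. The constant $C_0$ is independent of $M$.

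Fix $M$ and $\varepsilon$ with $2C_0(M^{-1}+\varepsilon)\le1/2$, and put $R=2ML$. By (A.2), the Duhamel map of (A.1) is a contraction of the $\varepsilon$-ball of $\mathcal X$ when $\|\mathbf a\|_{\mathcal J_R}<\varepsilon_0$ and $\varepsilon_0$ is small. This map is holomorphic in $(p,\mathbf a)$. Its fixed point is therefore holomorphic in $\mathbf a$, and it satisfies $N(p)\le C\|\mathbf a\|_{\mathcal J_R}$. We define $\mathcal W(\mathbf a)$ as the zeroth coordinate of $w$.

**Step 4: from jets to functions.** Take $\mathbf a=j_t\eta$ and iterate from $p=0$. By induction, every iterate is the time jet of a function of $(t,\zeta)$. Each coordinate converges uniformly on $J\times[0,L)$, so the limit is also the time jet of a function.

This gives a solution $w$ of (3.4), and the equation shows that $w$ is smooth. The bound on $N(p)$ gives (3.6) and the continuous extension of all time derivatives to $\zeta=L$. After decreasing $\varepsilon_0$, we have $X_\zeta\ge1/2$, so (3.3) defines $U[\eta]$. If $\eta$ is constant near $t$, all iterates have only a zeroth coordinate. Then $U_t=0$, and $U=\phi_{s_*+\eta}$.

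Finally, linearize (A.1) at $0$ and take $\mathbf a=(\lambda^j)_j$. Every iterate is a function of $\zeta$ times $(\lambda^j)_j$. The limit therefore solves the linearization of (3.4) with $\partial_t$ replaced by $\lambda$. Under the substitution $\psi=-n_0w$, this is $\mathcal A\psi=\lambda\psi$ with $\psi(0)=0$ and $\psi'(0)=1$. ∎

## References

1. S. Angenent, *The zero set of a solution of a parabolic equation*, J. Reine Angew. Math. 390 (1988), 79–96.
2. S. Aniţa and D. Tataru, *Null controllability for the dissipative semilinear heat equation*, Appl. Math. Optim. 46 (2002), 97–105.
3. J.-M. Coron, *Some open problems on the control of nonlinear partial differential equations*, Contemp. Math. 446 (2007), 215–243.
4. J.-M. Coron and E. Trélat, *Global steady-state controllability of one-dimensional semilinear heat equations*, SIAM J. Control Optim. 43 (2004), 549–569.
5. J. I. Díaz, *Obstruction and some approximate controllability results for the Burgers equation and related problems*, in Control of Partial Differential Equations and Applications, Dekker, 1996, 63–76.
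6. E. Fernández-Cara and S. Guerrero, *Remarks on the null controllability of the Burgers equation*, C. R. Math. 341 (2005), 229–232.
7. Y.-J. L. Guo and W. Littman, *Null boundary controllability for semilinear heat equations*, Appl. Math. Optim. 32 (1995), 281–316.
8. I. I. Hirschman and D. V. Widder, *The Convolution Transform*, Princeton University Press, 1955.
9. S. Kichenassamy and W. Littman, *Blow-up surfaces for nonlinear wave equations, I*, Comm. Partial Differential Equations 18 (1993), 431–452.
10. B. Laroche, P. Martin and P. Rouchon, *Motion planning for the heat equation*, Internat. J. Robust Nonlinear Control 10 (2000), 629–643.
11. C. Laurent and L. Rosier, *Exact controllability of nonlinear heat equations in spaces of analytic functions*, arXiv:1812.06637.
12. Q. Lü and Y. Wang, *Small-time global exact controllability to trajectories for the one-dimensional cubic heat equation*, arXiv:2612.36364.
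13. A. Patel, M. Biswas and M. M. Bapu, *Approximate controllability of the generalized Burgers–Huxley equation*, arXiv:2606.31968.
14. D. Pighin and E. Zuazua, *Controllability under positivity constraints of semilinear heat equations*, arXiv:1711.07678.
15. C. Pouchol, E. Trélat and E. Zuazua, *Phase portrait control for 1D monostable and bistable reaction-diffusion equations*, arXiv:1805.10786.
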